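# Fundamental Limits of Event-Based Communication in Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how many experiences actors with little memory must send to a central learner so that it can find an $\varepsilon$-optimal policy. For a Markov Decision Process (MDP) with $S$ states and $A$ actions, the minimax number is $SA\Gamma^2/\varepsilon^2$, where $\Gamma$ bounds the expected discounted sum of *absolute* temporal difference errors at the optimum. A randomised event trigger attains this number with no actor memory and a minimax optimal number of samples. Conversely, no protocol sends fewer messages, whatever its triggers, message contents and feedback, unless the memory of an actor multiplied by the sample overhead is of order $S$. Past this threshold, the dependence on $\varepsilon$ becomes polylogarithmic. The bounds match for small $\varepsilon$ and sufficiently many states.

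## 1 Introduction

The amount of data needed for Reinforcement Learning (RL) in a finite MDP is well understood. With horizon $H=1/(1-\gamma)$, about $SAH^3/\varepsilon^2$ sampled transitions are necessary and sufficient [2, 3]. In distributed Q-learning, however, the transitions are observed by many actors and processed by one learner [4, 5], and a second question arises: how much of the data has to cross the network?

Federated Q-learning gives one answer. Agents aggregate their data locally and exchange summaries [6], and Salgia and Chi obtain optimal sample complexity with $\tilde O(SAH)$ bits per agent [7]. These methods give each agent a full table of private, writable variables, and the lower bound in [7] concerns a specific class of Q-learning iterations. Lower bounds for general protocols are known in statistical estimation under communication or memory constraints [8–12]. There the observations are independent and the agents do not control them.

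Event Triggered Control [13] suggests much lighter actors. Jarne Ornia and Mazo [1] let each actor keep one scalar, a moving average of its absolute temporal difference (TD) errors, and send a transition only if its TD error is large in comparison. They ask for rules that reduce communication while preserving learning guarantees. For stochastic MDPs, they obtain convergence to a possibly biased fixed point under a conjectured stationarity assumption, and they measure the savings experimentally. Gatsis [14] studies related rules for value function approximation. These works leave open how much can be saved, and whether the TD error is the right signal to trigger on.

### 1.1 Main Contribution

We answer both questions in the minimax sense.

1. A memoryless TD trigger finds an $\varepsilon$-optimal policy from $\tilde O(SA(H^2+\Gamma^2/\varepsilon^2))$ transmitted transitions, with no loss in sample complexity (Theorem 1). This can be smaller, by powers of $H$, than the number of samples any algorithm must observe.
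2. For small $\varepsilon$, this count cannot be improved by any protocol whose actors have little memory (Theorem 2). The bound allows arbitrary messages, such as gradients or multi-step returns, as well as unlimited feedback and information carried by silence.
3. The amount of memory at which the lower bound stops applying is also the amount at which it can be beaten (Theorem 3 and Corollary 1).

Several tools come from earlier work. The trigger uses threshold sampling [15], and sampling in proportion to an error is familiar from prioritized replay [16] and optimal subsampling [17]. The learner uses variance reduction by recentring [3, 18, 19] and a total variance argument [2]. The lower bound uses the reduction from memory to communication [8, 10], and the relation between sub-Gaussian likelihood ratios and message length [11, 12]. To our knowledge, the characterisation by $\Gamma$, the hard family of MDPs, and the joint bound on messages, samples and memory for controlled trajectories are new.

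## 2 Preliminaries

We write $\|\cdot\|$ for the sup-norm, $\operatorname{avg}$ for the uniform average over states, and $\operatorname{KL}$ for relative entropy. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between statements, and $\tilde O$ hides logarithmic factors.

### 2.1 MDPs and Q-Learning

**Definition 1 (MDP).** An MDP $\mathcal M$ has at most $S\ge2$ states, $A\ge2$ actions, a transition kernel $P$, known rewards $r(s,a)\in[0,1]$, and a discount $\gamma$ with $H:=1/(1-\gamma)\ge2$.

A policy $\pi$ is *$\varepsilon$-optimal* if $V^\pi\ge V^*-\varepsilon$ at every state. Throughout, $0<\varepsilon\le1$. For a table $Q$, let $V_Q(s)=\max_aQ(s,a)$. The TD error of a transition $u=(s,a,s')$ is
$$\Delta_Q(u):=r(s,a)+\gamma V_Q(s')-Q(s,a).$$
If $Q$ takes values in $[0,H]$, then $|\Delta_Q|\le H$. For a nonnegative table $f$, define
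$$\langle f\rangle:=\sup E\Big[\sum_{t\ge0}\gamma^tf(s_t,a_t)\Big],$$
where the supremum is over initial states and history-dependent policies. This functional is monotone and subadditive, and $\langle f\rangle\le H\|f\|$. Replacing the rewards $r$ by $r+e$ changes $Q^*$, and the value of every policy, by at most $\langle|e|\rangle$.

### 2.2 Distributed Q-Learning

**Definition 2 (Protocol).** There are $N$ actors, each following one trajectory in its own copy of $\mathcal M$ from a common initial state. They take turns in cyclic order for $T$ ticks in total. At each tick:

1. The learner broadcasts an arbitrary function of the messages received so far, including their times and senders.
2. The active actor reads the broadcast, its state and its private memory of $b$ bits. It picks an action and observes the transition.
3. The actor rewrites its memory, and either stays silent or sends a message of at most $w$ bits.

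All rules may be randomised and may depend on the tick. At most $M$ messages are sent in any run. At the end, the learner outputs a map $\hat\pi$ from states to actions.

Thus $T$ counts samples and $M$ counts communication events. Reading the broadcast is free, and $b$ counts only private writable memory. The system in [1], with its scalar stored to $b$ bits, is a protocol of this kind.

**Assumption 1.** From any state and under any policy, an actor is in any given state at one of the times $0,\dots,\tau-1$ with probability at least $1/2$.

Necessarily $\tau$ is at least half the number of states. We write $\iota:=\log(\tau SAH/\varepsilon)$.

## 3 Problem Definition

An actor can reduce its traffic by discarding uninformative transitions or by merging many transitions into one message. The first option risks bias, and the second needs memory. We want to know what the two can achieve together.

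**Problem 1.** Given $T$ samples and $b$ bits of memory per actor, find the least $M$ for which some protocol returns an $\varepsilon$-optimal policy with probability at least $0.99$.

## 4 Optimal Communication in Distributed Q-Learning

Define
$$m(s,a):=E\big[|\Delta_{Q^*}|\mid s,a\big],\qquad \sigma(s,a)^2:=E\big[\Delta_{Q^*}^2\mid s,a\big],\qquad \Gamma(\mathcal M):=\langle m\rangle .$$
The quantity $\Gamma(\mathcal M)$ is a forward-looking version of the signal tracked by the actors in [1]. It vanishes for deterministic MDPs.

**Proposition 1.** If $V^*$ takes $D$ distinct values, then
$$\Gamma(\mathcal M)\le\min\{H\|m\|,\ 2DH,\ \sqrt2H^{3/2}\},\qquad \langle\sigma\rangle^2\le2H^2\min\{\Gamma(\mathcal M),H\}.$$

*Proof.* Given in Appendix A.

Fix a number $\Gamma\in[1,2H^{3/2}]$, and set
$$G:=\min\{\Gamma,H\},\qquad M^*:=\frac{SA\Gamma^2}{\varepsilon^2},\qquad T^*:=\frac{SAH^2G}{\varepsilon^2}. \tag{1}$$
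Let $\mathcal C(\Gamma)$ be the class of MDPs with $\Gamma(\mathcal M)\le\Gamma$ that satisfy Assumption 1 with $\tau=5S$. A protocol *succeeds* if it meets the requirement of Problem 1 on every member of $\mathcal C(\Gamma)$.

### 4.1 Event Based Communication

For sufficiently large constants $C_0,C_1$, let $\ell=C_0\iota$, $J=\lceil\log_2(40H/\varepsilon)\rceil$, and
$$n=\lceil C_1\ell(H^2+\Gamma^2/\varepsilon^2)\rceil,\qquad n_0=\lceil C_1\ell H^2\rceil,\qquad K=\lceil C_1\ell H^2G/\varepsilon^2\rceil .$$
The protocol runs in *stages*. During a stage, every actor takes $\tau\lceil8AK/N\rceil$ uniformly random actions.

In a *sampling stage*, the first $n_0$ transitions from each pair $(s,a)$ are sent. They give the learner an empirical kernel.

In a *residual stage*, the learner broadcasts a table $Q$ with values in $[0,H]$. Each pair has two channels, one for $f=\Delta_Q$ and one for $f\equiv1$. Each channel has a broadcast threshold $\lambda$, which starts at $1/n$ and doubles after every $n$ messages on that channel. On observing $u$, the actor draws a fresh $U$ uniformly from $(0,1]$ for each of the two channels and applies the rule
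$$\text{send }u\text{ on this channel}\iff|f(u)|\ge\lambda U. \tag{2}$$
The learner then adds $\operatorname{sign}(f(u))\max\{|f(u)|,\lambda\}$ to the channel's total. At the end, $d(s,a)$ is the first total divided by the second. A message consists of a raw transition and two channel flags.

**Lemma 1.** Consider a residual stage of $T_0$ ticks. Except with probability $O(SAT_0e^{-\ell})$, each pair causes $O(n\log(HT_0))$ messages and
$$\big|d-E[\Delta_Q]\big|\le C\left(E[|\Delta_Q|]\sqrt{\frac\ell n}+\sqrt{\frac{\operatorname{Var}[\Delta_Q]\,\ell}K}+\frac{H\ell}K\right). \tag{3}$$
Moments are conditional on the pair, and $C$ does not depend on $C_0,C_1$.

*Proof.* Given in Appendix A.

In (3), the variance is paid for with observed samples $K$. Only the mean absolute error is paid for with messages $n$.

The learner starts from the zero table and runs $J+1$ *epochs*. An epoch with initial table $Q_0$ begins with a residual stage, which returns $d_0$. Write $V_j=V_{Q_j}$. For $j=0,\dots,J-1$, the learner obtains kernels $\hat P_j$ and then $\hat P'_j$ from two new sampling stages, and computes
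$$\begin{aligned}Q_{j+1}&=Q_j+d_j+\gamma\hat P_j(V_{j+1}-V_j),\\ d_{j+1}&=d_j+\gamma\hat P'_j(V_{j+1}-V_j)-(Q_{j+1}-Q_j).\end{aligned} \tag{4}$$
The first line is a Bellman equation for $Q_{j+1}$ on stored transitions, so it has a unique solution. The next epoch starts from $Q_J$ clipped to $[0,H]$. The output is greedy for the last unclipped $Q_J$.

**Theorem 1.** Let Assumption 1 hold, $\Gamma(\mathcal M)\le\Gamma$ and $N\le H^2G/\varepsilon^2$. With $b=0$, the protocol returns an $\varepsilon$-optimal policy with probability at least $0.99$, using
$$T=O\Big(\iota^3\,\frac{\tau AH^2G}{\varepsilon^2}\Big),\qquad M=O\Big(\iota^3SA\Big(H^2+\frac{\Gamma^2}{\varepsilon^2}\Big)\Big).$$

*Proof.* Given in Appendix A.

**Remark 1.** The proof uses Assumption 1 only for the uniformly random policy. The bound on $M$ does not involve $N$ and depends on $\tau$ only through $\iota$. The broadcasts consist of $J+1$ tables and $O(\iota^2SA)$ changes to individual pairs.

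### 4.2 Actors with Small Memory

In this subsection $\tau=5S$, and for a sufficiently small constant $c$ we require
$$S\ge256H^2/G,\qquad \varepsilon\le cG/(H\iota). \tag{5}$$

We construct MDPs in which information arrives in many small pieces that an actor cannot merge. Set
$$L=4\lceil\Gamma/H\rceil,\qquad W=\lfloor S/L\rfloor,\qquad q=\frac{\Gamma L}{32H^2},\qquad \delta=\frac{2^{12}\varepsilon}{\Gamma}.$$
A state $x$ consists of a *level* $j\in\mathbb Z_L$ and a *position* in $\{1,\dots,W\}$. Its reward is $(1+\cos\theta_x)/2$, where $\theta_x=2\pi j/L$. Let $o_j\in\{\pm1\}$ point to the neighbouring level with the larger reward, with ties broken arbitrarily.

The actions are $1,\dots,A$, and each state has a hidden label $z_x\in\{0,1,\dots,A\}$. In the MDP $\mathcal M_z$, the position is redrawn independently and uniformly at every step. The level stays fixed with probability $1-q$. Otherwise the actor makes a *move* to level $j+\xi o_j$, where $\xi\in\{\pm1\}$ has mean $\delta\,\mathbb 1\{a=z_x\}$.

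**Lemma 2.** Under (5), the following hold for every $z$.

(a) $\mathcal M_z\in\mathcal C(\Gamma)$.

(b) Let $k$ be a multiple of $16$. From any state and under any policy, the probability of at least $k$ moves out of a given state within $\lceil S/q\rceil$ steps is at most $2^{-k/16}$.

(c) Every $\varepsilon$-optimal map $\pi$ satisfies
$$Z(\pi,z):=\operatorname{avg}_x\big[|\sin\theta_x|\,\mathbb 1\{z_x\ne0,\ \pi(x)\ne z_x\}\big]\le1/32.$$

*Proof.* Given in Appendix A.

Cut each actor's trajectory into *blocks* of $\lceil S/q\rceil$ steps, the last of which may be shorter. The *transcript* $Y$ records the learner's random seed and the message or silence at every tick. It also records each actor's state and memory at the end of each of its blocks except the last.

Let $\mathbb P_z$ be the law of $Y$ under $\mathcal M_z$, and let $\mathcal I_z=\{(x,a):z_x=0\}$. Fix an integer $k\ge1$. For $i\in\mathcal I_z$, let $\mathbb P^i_z$ be the law of $Y$ when, in every block, the first $k$ moves from the pair $i$ have signs of mean $\delta$ instead of $0$.

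**Lemma 3.** If $k\delta\le1/2$, then for every protocol and every $z$,
$$\sum_{i\in\mathcal I_z}\operatorname{KL}(\mathbb P_z\|\mathbb P_z^i)\le8k\delta^2\Big[M\log(1+2^{w+1}T)+\frac{Tq}S(b+\log S)\Big].$$

*Proof.* Given in Appendix A.

**Theorem 2.** Under (5), for any number of actors, every successful protocol satisfies $T\ge cT^*$ and
$$(w+\iota)\,\frac M{M^*}+\frac{b+\iota}S\cdot\frac T{T^*}\ \ge\ \frac c\iota. \tag{6}$$

*Proof.* Given in Appendix A.

### 4.3 Actors with Large Memory

The second term of (6) corresponds to a simple strategy: accumulate TD errors for as many states as fit in memory, and ignore the other states until their turn comes.

**Theorem 3.** Under the hypotheses of Theorem 1, and with $b\ge C\iota$, some protocol with $w=O(\iota)$ returns an $\varepsilon$-optimal policy with probability at least $0.99$, using
$$T=O\Big(\iota^3\Big(1+\frac Sb\Big)\frac{\tau AH^2G}{\varepsilon^2}\Big),\qquad M=O\big(\iota^3SA(N+H^2)\big).$$

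*Proof.* Given in Appendix A.

The three theorems give the following answer to Problem 1.

**Corollary 1.** Assume (5), $N\le H^2G/\varepsilon^2$ and $w=C\iota$. Let $M_{\rm opt}$ be the least number of messages of a successful protocol with $b$ bits per actor and at most $\kappa T^*$ samples, where $\kappa\ge C\iota^3$.

(a) If $(b+\iota)\kappa\le cS/\iota$, then
$$\frac c{\iota^2}\cdot\frac{SA\Gamma^2}{\varepsilon^2}\le M_{\rm opt}\le C\iota^3\cdot\frac{SA\Gamma^2}{\varepsilon^2},$$
and the memoryless protocol of Theorem 1 attains the upper bound.

(b) If $b\ge C\iota$ and $b\kappa\ge C\iota^3S$, then $M_{\rm opt}\le C\iota^3SA(N+H^2)$.

*Proof.* Given in Appendix A.

## 5 Examples

The table evaluates (1) in three cases, omitting constants. Under the hypotheses of Corollary 1(a), both counts are optimal up to logarithms and are attained simultaneously.

| $\Gamma$ | Samples | Messages | Fraction sent |
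|---|---|---|---|
| $1$ | $SAH^2/\varepsilon^2$ | $SA/\varepsilon^2$ | $H^{-2}$ |
| $H$ | $SAH^3/\varepsilon^2$ | $SAH^2/\varepsilon^2$ | $H^{-1}$ |
| $2H^{3/2}$ (no restriction) | $SAH^3/\varepsilon^2$ | $SAH^3/\varepsilon^2$ | $1$ |

The last two rows have the same sample complexity but different communication complexity. The last row also shows that, in the worst case, sample-efficient actors with small memory can save only logarithmic factors.

The usual sample lower bound [2] is built from a state with reward $1$ that persists with probability $p$ and otherwise falls into a worthless absorbing state. There $m=2\gamma p(1-p)/(1-\gamma p)\le2$, so $\Gamma(\mathcal M)\le2H$. Its variance comes from rare large errors, which a trigger can single out. The family in Section 4.2 can have the same total variance spread over frequent small errors, and this is what makes communication expensive.

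## 6 Discussion

Triggering on the absolute TD error, as proposed in [1], is minimax optimal once the threshold is randomised and the learner corrects for the selection. In the minimax sense, giving the trigger a few internal variables improves the count by at most logarithmic factors. At a near-optimal sample budget, larger gains require memory nearly proportional to the number of states.

The results have limits. Our learner uses (4) rather than the plain Q-learning update. The lower bound is minimax over $\mathcal C(\Gamma)$, and a particular MDP may be easier. It also relies on actors following trajectories: with a simulator that can repeat one pair at will, a single accumulator would suffice. Finally, the bounds match only under (5). We do not know whether the term $SAH^2$ in Theorem 1 can be replaced by $SA$, which would also cover deterministic MDPs tightly.

## A Technical Proofs

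We use two standard facts.

- If martingale differences are bounded by $R$ and their conditional variances sum to at most $v$, then their sum has absolute value at most $\sqrt{2v\ell}+2R\ell/3$, except with probability $2e^{-\ell}$ [20]. The independent case is Bernstein's inequality.
- A policy greedy for $Q$ is $2H\|Q-Q^*\|$-optimal [21].

### Proof of Proposition 1

Write $V=V^*$ and $h(s,a)=V(s)-\gamma PV(s,a)\ge0$. Then $\Delta_{Q^*}(u)=\gamma V(s')+h(s,a)-V(s)$. For any function $\phi$ of the state and any policy, telescoping gives
$$E\Big[\sum_t\gamma^t\big(\gamma P\phi(s_t,a_t)-\phi(s_t)\big)\Big]=-\phi(s_0). \tag{7}$$
Taking $\phi=V$ shows that $\langle h\rangle\le H$. Next,
$$\sigma^2=\gamma^2P(V^2)-(V-h)^2\le\gamma P(V^2)-V^2+2Hh,$$
so (7) gives $\langle\sigma^2\rangle\le2H^2$. Also $\sigma^2\le Hm$, and Cauchy–Schwarz gives $\langle\sigma\rangle^2\le H\langle\sigma^2\rangle$. This proves the bound on $\langle\sigma\rangle$. Since $m\le\sigma$, it also gives $\Gamma(\mathcal M)\le\sqrt2H^{3/2}$. The bound $H\|m\|$ is immediate.

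The remaining bound is a discrete version of Tanaka's local time argument. Fix a value $v$ of $V$ and let $\phi=|V-v|$. Conditionally on $(s,a)$,
$$\phi(s)+m\,\mathbb 1\{V(s)=v\}\le E\big[|V(s)-v+\Delta_{Q^*}|\big]\le\gamma P\phi+h+1.$$
The first inequality is Jensen's when $V(s)\ne v$, and an equality otherwise. The second uses $(1-\gamma)v\le1$. By (7), $\langle m\mathbb 1\{V=v\}\rangle\le2H$. Summing over the $D$ values finishes the proof. ∎

### Proof of Lemma 1

Condition on the history before the stage. The stage contains at least $8AK$ disjoint windows of $\tau$ steps of one actor. Given the earlier windows, each visits a specified pair with probability at least $1/(2A)$. By a Chernoff bound, the pair is visited at least $K$ times except with probability $e^{-K}$.

For each pair, draw in advance an i.i.d. sequence of transitions, together with independent uniform variables for each channel. The $j$-th visit to the pair uses the $j$-th entries. We prove bounds for the first $k$ entries, for each fixed $K\le k\le T_0$. A union bound then covers the actual, random number of visits.

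Fix a channel and condition on its values $f_1,\dots,f_k$. Let $X=\sum_jf_j$ and $B=\sum_j|f_j|$. Let $\bar\lambda$ be the least number $2^i/n$, with integer $i\ge0$, that is at least $2B/n$. Then $2B\le n\bar\lambda\le1+4B$.

The number of indices with $|f_j|\ge\bar\lambda U_j$ has mean at most $n/2$, so it is below $n$ except with probability $e^{-n/6}$. In that case the threshold never exceeds $\bar\lambda$. Since $B\le HT_0$, the channel then carries $O(n\log(HT_0))$ messages.

Let $\lambda_j$ be the threshold at visit $j$, and let $\hat f_j$ be the amount added to the total, which is zero if nothing is sent. By (2), the variables $(\hat f_j-f_j)\mathbb 1\{\lambda_j\le\bar\lambda\}$ are martingale differences. They are bounded by $\bar\lambda$ and have conditional variances at most $\bar\lambda|f_j|$, whose sum is at most $n\bar\lambda^2/2$. Hence, outside a further event of probability $2e^{-\ell}$, the total $\hat X$ satisfies
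$$|\hat X-X|\le2\bar\lambda\sqrt{n\ell}\le(2+8B)\sqrt{\ell/n}.$$

For $f\equiv1$, this says that the total $\hat k$ satisfies $|\hat k-k|\le10k\sqrt{\ell/n}\le k/2$. With $X$ and $B$ now referring to $f=\Delta_Q$,
$$\Big|d-\frac Xk\Big|\le\frac{|\hat X-X|+(B/k)|\hat k-k|}{\hat k}\le\frac{4+36B}k\sqrt{\frac\ell n}.$$
Finally, except with probability $4e^{-\ell}$, Bernstein's inequality gives
$$\frac Bk\le2E[|\Delta_Q|]+\frac{2H\ell}K,\qquad \Big|\frac Xk-E[\Delta_Q]\Big|\le\sqrt{\frac{2\operatorname{Var}[\Delta_Q]\ell}K}+\frac{2H\ell}K.$$
Together these imply (3). ∎

### Proof of Theorem 1

*Resources and failure probability.* There are $O(\iota)$ residual stages and $O(\iota^2)$ sampling stages, each of at most $\tau(8AK+N)$ ticks. This gives the bound on $T$, and $\log T=O(\iota)$. Lemma 1 gives the bound on $M$. The learner enforces that bound in every run by halting all transmissions if it is reached.

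If $v$ is determined before a sampling stage, Hoeffding's inequality shows that the resulting kernel satisfies
$$\|(\hat P-P)v\|\le\|v\|\sqrt{2\ell/n_0}\le\frac{\|v\|}{32H}, \tag{8}$$
except with probability $O(SAe^{-\ell})$. This includes the probability that some pair has fewer than $K\ge n_0$ visits. We apply (8) to one vector per sampling stage. For large $C_0$, all these bounds and all instances of Lemma 1 hold together with probability at least $0.99$. We work on that event.

*The recursion (4).* Let $Q[R]$ and $V[R]$ be the optimal values for the true kernel $P$ and an arbitrary real reward table $R$. Define
$$R_j=d_j+Q_j-\gamma PV_j,\qquad x_j=\|Q_j-Q[R_j]\|.$$
Then $Q[R_j]=Q_j+d_j+\gamma P(V[R_j]-V_j)$. Subtracting this from the first line of (4) gives
$$Q_{j+1}-Q[R_j]=\gamma\hat P_j(V_{j+1}-V[R_j])+\gamma(\hat P_j-P)(V[R_j]-V_j).$$
The vector $V[R_j]-V_j$ is determined before $\hat P_j$ is drawn. By (8), $\|Q_{j+1}-Q[R_j]\|\le x_j/32$, and so $\|V_{j+1}-V_j\|\le2x_j$.

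The second line of (4) gives $R_{j+1}-R_j=\gamma(\hat P_j'-P)(V_{j+1}-V_j)$. By (8) again, $H\|R_{j+1}-R_j\|\le x_j/16$. Therefore $x_{j+1}\le x_j/32+x_j/16\le x_j/2$, and
$$x_J\le2^{-J}x_0,\qquad H\|R_J-R_0\|\le x_0/8. \tag{9}$$

*One epoch.* Let $\eta=\|Q_0-Q^*\|$, so that $|\Delta_{Q_0}-\Delta_{Q^*}|\le2\eta$. Since $R_0-r=d_0-E[\Delta_{Q_0}]$, (3) and Proposition 1 give
$$\bar e:=\langle|R_0-r|\rangle\le C\Big[(\Gamma+2H\eta)\sqrt{\frac\ell n}+(H\sqrt{2G}+2H\eta)\sqrt{\frac\ell K}+\frac{H^2\ell}K\Big]\le\frac{\varepsilon+\eta}{100}$$
for large $C_1$. We have $x_0\le\eta+\bar e$, and (9) gives $\langle|R_J-r|\rangle\le\bar e+x_0/8$. Hence
$$\|Q_J-Q^*\|\le x_J+\bar e+x_0/8\le\eta/2+\varepsilon/80.$$
Clipping does not increase this error.

*The last epoch.* After $J$ epochs, $\eta\le2^{-J}H+\varepsilon/40\le\varepsilon/20$. In the last epoch, therefore, $x_0\le\varepsilon/10$ and $\langle|R_J-r|\rangle\le\varepsilon/20$. The output is $2Hx_J$-optimal for the rewards $R_J$. Its loss for the rewards $r$ is thus at most $2Hx_J+\varepsilon/10\le\varepsilon$. ∎

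### Proof of Lemma 2

We have $4\Gamma/G\le L\le8\Gamma/G$. With (5), this gives
$$q\le\frac{M^*}{4T^*}\le1,\qquad \frac{qH}{L^2}\le\frac1{128},\qquad \frac{L^2}q\le S,\qquad \frac S2\le LW\le S. \tag{10}$$
Also $H\delta\iota\le2^{12}c$ and $L\le16H$. For small $c$, we therefore have $\delta L\le1/2$ and $H\delta\le1/64$.

*Values.* For $z=0$, all actions have the same kernel $P_0$, for which the uniform distribution is stationary. The value function is
$$V^0(x)=\frac H2+\alpha\cos\theta_x,\qquad \alpha=\frac1{2[1-\gamma+\gamma q(1-\cos(2\pi/L))]}\in[H/4,H/2].$$
Set $g=\gamma q\delta\alpha\sin(2\pi/L)$. Since $4/L\le\sin(2\pi/L)\le2\pi/L$,
$$64\varepsilon=\frac{q\delta H^2}{2L}\le Hg\le\frac{4q\delta H^2}L.$$

For a stationary deterministic policy $\pi$ in $\mathcal M_z$, with kernel $P_\pi$, we have
$$g^\pi(x):=\gamma(P_\pi-P_0)V^0(x)=g\,|\sin\theta_x|\,\mathbb 1\{\pi(x)=z_x\}.$$
The difference $U^\pi=V^\pi-V^0$ solves $U^\pi=g^\pi+\gamma P_\pi U^\pi$. Thus $0\le U^\pi\le Hg$, which implies $\|(P_\pi-P_0)U^\pi\|\le q\delta Hg/2$. Averaging the equation over states gives
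$$|\operatorname{avg}U^\pi-H\operatorname{avg}g^\pi|\le Hg\cdot Hq\delta/2.$$
Compare an $\varepsilon$-optimal $\pi$ with a policy that plays $z_x$ wherever $z_x\ne0$. We obtain $\varepsilon\ge Hg\,(Z(\pi,z)-Hq\delta)$. Hence $Z\le1/64+1/64$, proving (c).

*Absolute TD errors.* Let $\bar V(j)$ be the average of $V^*$ on level $j$. Since $0\le V^*-V^0\le Hg$, adjacent averages differ by at most $4H/L+Hg\le8H/L$.

By the Bellman equation, values of $V^*$ on one level differ by at most $8q\delta H/L$. From a state on level $j$, therefore,
$$E\big[|V^*(s')-\bar V(j)|\big]\le8qH/L+8q\delta H/L\le16qH/L.$$
The mean absolute deviation about the mean is at most twice that about any constant. Hence $m\le32qH/L=\Gamma/H$, and $\Gamma(\mathcal M_z)\le\Gamma$.

*Visits.* Fix a state $x$ on level $j_*$. Let $F(j)=\rho(L-\rho)$, where $\rho\in\{0,\dots,L-1\}$ is the residue of $j-j_*$. Then $0\le F\le L^2/4$.

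An unbiased move from level $j$ changes $F$ in expectation by $L\mathbb 1\{j=j_*\}-1$. The bias alters this by at most $\delta L\le1/2$. Let $\vartheta$ be a bounded stopping time, and let $n_\vartheta$ count the visits to level $j_*$ before $\vartheta$. Under any policy, optional stopping and (10) give
$$\tfrac12E[\vartheta]-S/4\le L\,E[n_\vartheta]\le\tfrac32E[\vartheta]+S/4. \tag{11}$$

Each visit to level $j_*$ after time $0$ is a visit to $x$ with conditional probability $1/W$. If $\vartheta$ is the hitting time of $x$, truncated at any fixed time, then $E[n_\vartheta]\le W$. By (11), $E[\vartheta]\le5S/2$. Removing the truncation and applying Markov's inequality gives Assumption 1 with $\tau=5S$. This completes (a).

Now take $\vartheta=\lceil S/q\rceil\le2S/q$. By (11), the expected number of moves out of $x$ is at most
$$q\Big(1+\frac{E[n_\vartheta]}W\Big)\le1+\frac{3S+S/4}{LW}\le8.$$
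So from any history, the probability of $16$ such moves within $\vartheta$ steps is at most $1/2$. Applying this again after every sixteenth move proves (b). ∎

### Proof of Lemma 3

It suffices to prove the bound for each fixed value of the learner's seed.

*Factorisation.* Fix a transcript $y$ and a block $\beta$. The transcript determines the actor's state and memory at the start of $\beta$, and all broadcasts during $\beta$. Consider the experiment that runs this block alone in $\mathcal M_z$, with those inputs held fixed.

Let $\mathcal E_\beta(y)$ be the event that this run reproduces the messages, silences and final data that $y$ records for $\beta$. Let $p_\beta(y)$ be its probability. Give the blocks independent random seeds. By induction on the ticks, $Y=y$ holds exactly when every $\mathcal E_\beta(y)$ occurs. Thus
$$\mathbb P_z(y)=\prod_\beta p_\beta(y), \tag{12}$$
even though blocks of different actors overlap in time.

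In the experiment for one block, the modification at $i\in\mathcal I_z$ has likelihood ratio $\Lambda_i=\prod(1+\delta\xi)$. The product runs over the first $k$ moves from $i$, or all of them if there are fewer. Since $k\delta\le1/2$, every partial product lies in $[1/2,2]$. In particular, the modified laws have the same support as $\mathbb P_z$. On this support,
$$\frac{\mathbb P^i_z(y)}{\mathbb P_z(y)}=\prod_\beta\big(1+\phi_{\beta,i}(y)\big),\qquad \phi_{\beta,i}(y):=E[\Lambda_i-1\mid\mathcal E_\beta(y)].$$

The function $\mathbb P_z(y)(1+\phi_{\beta,i}(y))$ is the law of $Y$ when only block $\beta$ is modified. It sums to one, so $E_z[\phi_{\beta,i}(Y)]=0$. Using $-\log(1+t)\le-t+t^2$ for $t\ge-1/2$, we get
$$\operatorname{KL}(\mathbb P_z\|\mathbb P_z^i)\le\sum_\beta E_z[\phi_{\beta,i}(Y)^2]. \tag{13}$$

*One block.* For a real vector $v=(v_i)$, telescoping the products gives
$$\sum_iv_i(\Lambda_i-1)=\sum_th_t\xi_t.$$
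The coefficient $h_t$ is determined before $\xi_t$ is drawn. It vanishes unless step $t$ is one of the first $k$ moves from some $i\in\mathcal I_z$. In that case $\xi_t$ is a fair sign and $|h_t|\le2\delta|v_i|$.

Consequently $\sum_th_t^2\le4k\delta^2\|v\|_2^2$ on every path, however the actions are chosen. Since $\cosh h\le e^{h^2/2}$,
$$E\Big[\exp\sum_iv_i(\Lambda_i-1)\Big]\le\exp(2k\delta^2\|v\|_2^2).$$
By Jensen's inequality on $\mathcal E_\beta(y)$, the left side is at least $p_\beta(y)\exp\sum_iv_i\phi_{\beta,i}(y)$. Choosing $v_i=\phi_{\beta,i}(y)/(4k\delta^2)$ gives
$$\sum_i\phi_{\beta,i}(y)^2\le8k\delta^2\log\frac1{p_\beta(y)}. \tag{14}$$

*Counting.* By (12)–(14), the sum of the divergences is at most $8k\delta^2$ times the entropy of $Y$. There are at most $(1+2^{w+1}T)^M$ sequences of messages and silences. There are at most $Tq/S$ recorded block endings, each with at most $2^bS$ possible values. Bounding the entropy by the logarithm of the number of transcripts proves the lemma. ∎

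### Proof of Theorem 2

For $i=(x,a)\in\mathcal I_z$, let $z^i$ be $z$ with the label of $x$ changed to $a$.

*Information needed.* Suppose that laws $\mathbb Q_z^i$ are within total variation $1/16$ of $\mathbb P_{z^i}$, and that
$$\sum_{i\in\mathcal I_z}\operatorname{KL}(\mathbb P_z\|\mathbb Q_z^i)\le I\quad\text{for every }z.$$
We claim that success requires
$$I>LWA/256\ge SA/512. \tag{15}$$

Suppose instead that $I\le LWA/256$. Draw the labels independently, each equal to $0$ with probability $1/2$ and otherwise uniform on the actions. Let $t_x$ be the mean total variation between $\mathbb P_z$ and $\mathbb P_{z^{(x,a)}}$, where $a$ is uniform and $z$ is conditioned on $z_x=0$.

The corresponding mean of $\operatorname{KL}(\mathbb P_z\|\mathbb Q_z^{(x,a)})$, averaged also over $x$, is at most $2I/(LWA)$. Pinsker's and Jensen's inequalities give
$$\operatorname{avg}_xt_x\le\sqrt{I/(LWA)}+1/16\le1/8.$$

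The output $\hat\pi$ is a function of $Y$, and $\sum_a\mathbb P_z(\hat\pi(x)=a)=1$. Hence
$$\Pr[\hat\pi(x)\ne z_x\mid z_x\ne0]\ge1-1/A-t_x\ge1/2-t_x.$$
Since $\operatorname{avg}|\sin\theta_x|\ge\operatorname{avg}\sin^2\theta_x=1/2$, it follows that
$$E[Z(\hat\pi,z)]\ge\tfrac12\big(\tfrac14-\tfrac18\big)=\tfrac1{16}.$$
But $Z\le1$, so success and Lemma 2(a),(c) give $E[Z]\le1/32+0.01<1/16$. This contradiction proves (15).

*Samples.* Take $\mathbb Q_z^i=\mathbb P_{z^i}$. In the chain rule for the complete history, each move from $i$ contributes $-\frac12\log(1-\delta^2)\le\delta^2$, and other steps contribute nothing. The expected total number of moves is $Tq$. By data processing, we may take $I=Tq\delta^2$. Then (15) and (10) give $T\ge cM^*/q\ge cT^*$.

*Messages and memory.* If $T\ge ST^*$, then (6) is immediate. Otherwise $\log T=O(\iota)$. Set $k=16\lceil\log_2(16T)\rceil=O(\iota)$. For a small enough constant in (5), we have $k\delta\le1/2$.

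The systems defining $\mathbb P_z^i$ and $\mathbb P_{z^i}$ can be coupled to agree unless some block contains more than $k$ moves from $i$. By Lemma 2(b) applied to $z^i$, this has probability at most $T2^{-k/16}\le1/16$. We may therefore take $\mathbb Q_z^i=\mathbb P_z^i$. Lemma 3 and (15) yield
$$(w+\iota)M+(b+\iota)\frac{Tq}S\ge\frac{cSA}{\iota\delta^2}\ge\frac{c'M^*}\iota$$
for an absolute constant $c'>0$. Dividing by $M^*$ and using $q\le M^*/T^*$ gives (6). ∎

### Proof of Theorem 3

We change only the residual stages of Theorem 1. Split the states into $O(1+S\iota/b)$ groups, each with at most $b/(C\iota)$ states.

For each group and each action $a$, all actors play $a$ for $\tau\lceil8K/N\rceil$ steps. For every state in the group, an actor records its number of visits and the sum of its TD errors, each rounded to a multiple of $1/K$. One record takes $O(\iota)$ bits, so the records fit in memory. The actor then sends them one per step, which takes at most $2\tau$ further steps.

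The learner defines $d(s,a)$ as the pooled sum divided by the pooled count. As in Lemma 1, each pair has at least $K$ recorded visits except with probability $e^{-K}$. Bernstein's inequality, with a union bound over the number of visits, gives (3) without its first term. The rounding error is at most $1/K$ and is absorbed by the last term.

The proof of Theorem 1 now applies unchanged. Each of the $O(\iota)$ new residual stages takes $O((1+S\iota/b)\tau AK)$ ticks and at most $NSA$ messages. Adding the sampling stages gives the stated bounds. ∎

### Proof of Corollary 1

In case (a), the second term of (6) is at most half of its right side when $c$ is small. Hence $M\ge cM^*/\iota^2$. Condition (5) implies $H^2\le\Gamma^2/\varepsilon^2$, so Theorem 1 with $\tau=5S$ gives $T=O(\iota^3T^*)$ and $M=O(\iota^3M^*)$.

In case (b), Theorem 3 uses $O(\iota^3(1+S/b)T^*)$ samples, which is at most $\kappa T^*$ for large $C$. ∎
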